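\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ks}{K_{\mathrm{sym}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Contraction of FitzHugh-Nagumo networks across the expansion region: a sharp residence time for slow recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contraction theorem of Bin, Cecconi, and Marconi for FitzHugh-Nagumo networks with affine voltage coupling applies only while no neuron is in the strip $|v|\le1$, which every spike crosses. Its pointwise hypothesis is replaced here by an integral one, imposed on each neuron separately: along the two trajectories being compared, a mean-square voltage must reach a given level on every time window, up to a latency $\tau$. Neurons may therefore spike, and at unrelated times. Under a matrix inequality on the coupling, exponential convergence is proved for $\tau$ below an explicit bound, for all network sizes and recovery rates. The case $\tau=0$ returns the original theorem with its rate. For sufficiently slow recovery, the bound is raised to an elementary function $T$ of the parameters. In this regime $T$ is optimal for the class of networks, of arbitrary size, whose coupling matrix lies in a given ball around a multiple of the identity: for each $\tau>T$, some network in the class has an unstable periodic response that meets the hypothesis. For an isolated neuron with recovery rate $\varepsilon\to0$ and a fixed level above $1$, the critical latency is $\log(1/\varepsilon)+O(1)$. As an application, strong sinusoidal forcing of all neurons is shown to make a network with bounded total coupling per neuron globally reliable, above an amplitude independent of its size and recovery rates.
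\end{abstract}

\section{Introduction}\label{sec.intro}

A neuron is called reliable when it answers repeated copies of a stimulus with the same spike train \citep{mainen}. In a deterministic model, this happens if the solutions driven by that stimulus forget their initial conditions. Such forgetting is usually detected through Lyapunov exponents \citep{goldobin}. Contraction analysis \citep{lohmiller} offers instead estimates that hold for finite perturbations and on finite intervals.

\citet{bin} carried out this analysis for networks of FitzHugh-Nagumo (FHN) models with coupling matrix $K$. Their main result (Theorem~2 there) states that, if $\diag(\mu)-\Ks\succ0$, two solutions approach each other exponentially as long as they share one of the $2^n$ components of the set where $v_i^2\ge1+\mu_i$ for all $i$. For a single neuron, they account for spikes by a dwell-time condition that offsets the worst expansion against the guaranteed contraction. Related balances were obtained for single conductance-based neurons by \citet{lee}, along designed periodic responses, and by \citet{cecconi}, under sparse impulse trains. More recently, \citet{fu} observed that a threshold crossing contributes expansion in every constant quadratic metric, unless feedback removes the instability at threshold.

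These results leave three gaps. \emph{(i)} The network theorem is silent whenever even one neuron is crossing the expansion region, and in a large population that fires asynchronously this may always be the case. \emph{(ii)} Expansion is charged at a rate of order one and repaid at the slow recovery rate $\varepsilon$, so crossings may occupy only a fraction $O(\varepsilon)$ of the time. \emph{(iii)} It is not known how long a crossing may last before reliability can really be lost.

This article addresses all three. Each neuron is required to keep a mean-square voltage above $1+\mu_i$, up to a latency $\tau_i$ that plays the role of an admissible residence time in the expansion region. Nothing is assumed about the relative timing of different neurons. Theorem~\ref{thm.net} gives exponential convergence, under a matrix inequality on $K$, when the latencies are below an explicit bound that holds for all recovery rates. It contains the network theorem of \citet{bin} as the case $\tau_i=0$. It also gives a larger bound $T$ for sufficiently slow recovery. Theorem~\ref{thm.converse} shows that, for slow recovery, $T$ is the exact threshold for the class of all networks satisfying the matrix inequality with given uniform parameters.

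The first bound is obtained by combining two known devices. One is the Riccati clock of \citet{carnevale}, whose bound on transmission intervals in networked control has the same form as $T$. The other is the timer used in small-gain theorems for subsystems with unstable phases \citep{yang}; see also \citet{mironchenko}. Used in this way, they treat the recovery variable as an additional coupling and do not reach the threshold. Two further arguments do. A variational inequality (Lemma~\ref{lem.frozen}) shows that a frozen recovery variable causes no loss at all. In the opposite direction, a population of time-shifted copies of one neuron allows a constant coupling matrix to act as time reversal, which turns out to be the worst feedback. The latter result is in the spirit of the necessity of small-gain conditions \citep{megretski,shamma}, where, however, the destabilizing feedback may be dynamic and time-varying.

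Section~\ref{sec.single} introduces the integral hypothesis and treats one neuron. Section~\ref{sec.net} contains the two main theorems. Section~\ref{sec.entrain} derives global statements, and Section~\ref{sec.discussion} discusses the limits of the results. The proofs are collected in the appendices.

Throughout, $\Ks\coloneqq(K+K^\top)/2$, the symbols $\succ$ and $\succeq$ refer to the order of symmetric matrices, and $I$ is the identity. The norm $\|\cdot\|$ is the spectral norm for matrices and the $L^2$ norm for functions. Differential relations hold almost everywhere.

\section{Contraction Across the Expansion Region}\label{sec.single}

\subsection{Residence Notions}

We consider $n$ FHN models \citep{fitzhugh},
\begin{equation}\label{s.net}
\dot v_i=v_i-\tfrac13v_i^3-w_i+u_i+\sum_{j=1}^nk_{ij}v_j,\qquad
\dot w_i=\varepsilon_i(v_i-b_iw_i+a_i),
\end{equation}
where $\varepsilon_i>0$, $b_i\in(0,1)$, $|a_i|\le1$, $K=(k_{ij})$, and the inputs $u_i$ are locally essentially bounded. The networks of \citet{bin} are those with $u_i=\gamma_iu+\sum_jk_{ij}c_j$ for constants $\gamma_i,c_j$ and one scalar signal $u$. We call them \emph{single-input} networks.

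Let $x=(v,w)$ and $x'=(v',w')$ be two solutions with the same inputs. The differences $y=v-v'$ and $z=w-w'$ satisfy
\begin{equation}\label{s.diff}
\dot y_i=(1-g_i)y_i-z_i+(Ky)_i,\qquad \dot z_i=\varepsilon_i(y_i-b_iz_i),
\end{equation}
where
\[
g_i\coloneqq\tfrac13\big(v_i^2+v_iv_i'+v_i'^2\big)
\]
is the mean of the squared voltage over the segment from $v_i$ to $v_i'$. With $g_i=v_i^2$, \eqref{s.diff} is the variational equation. We keep the metric of \citet{bin},
\[
d(x,x')^2\coloneqq\sum_{i=1}^n\Big(\frac{y_i^2}2+\frac{z_i^2}{2\varepsilon_i}\Big),
\]
and look for estimates of the form
\begin{equation}\label{e.estimate}
d(x(t_1),x'(t_1))\le Me^{-\lambda(t_1-t_0)}d(x(t_0),x'(t_0)),
\end{equation}
in which $M$ does not depend on the interval, and hence not on the number of spikes it contains.

For $\mu>-1$ and $\tau\ge0$, a locally bounded measurable function $g\ge0$ belongs to $\cG(\mu,\tau)$ on an interval if
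\begin{equation}\label{d.G}
\int_s^tg\ \ge\ (1+\mu)(t-s-\tau)\qquad\text{for all $s\le t$ in that interval.}
\end{equation}
This is a rate-latency condition in the terminology of network calculus \citep{leboudec}. If $v_i$ and $v_i'$ stay in the same contraction region, that is, both in $\{v\ge\sqrt{1+\mu}\}$ or both in $\{v\le-\sqrt{1+\mu}\}$, then $g_i\in\cG(\mu,0)$.

A positive latency allows spikes. Suppose that $g\ge0$ everywhere, and that $g\ge1+\bar\mu$ outside a family of intervals of length at most $\tau$ lying at least $\Delta>0$ apart. Then
\begin{equation}\label{e.dwell}
g\in\cG(\mu,\tau)\qquad\text{whenever}\qquad 0<1+\mu\le(1+\bar\mu)\frac{\Delta}{\Delta+\tau}.
\end{equation}
To see this, let $[s,t]$ meet $k\ge1$ of the intervals (the case $k=0$ is trivial), and let $D$ be the time it spends outside them. Then $D\ge(k-1)\Delta$, so that $t-s-\tau\le D+(k-1)\tau\le D(1+\tau/\Delta)$, while $\int_s^tg\ge(1+\bar\mu)D$.

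Negative results are phrased as follows. An \emph{unstable $(\mu,\tau)$-regime} is a periodic response to a bounded periodic input with two properties. It has a Floquet multiplier of modulus larger than one. Moreover, any two solutions satisfy $g_i\in\cG(\mu,\tau)$ for all $i$ as long as they stay within some fixed distance of it. If such a regime exists, then \eqref{d.G} cannot imply \eqref{e.estimate} for any $M$ and any $\lambda\ge0$, in any norm. Indeed, applied to nearby solutions over finitely many periods, \eqref{e.estimate} would bound all powers of the monodromy matrix.

\subsection{Contraction of a Single FitzHugh-Nagumo Model}

For one uncoupled neuron, a mean-square voltage above $1$ is enough, even with a long latency.

\begin{theorem}\label{thm.single}
Let $n=1$, $K=0$, $\mu>0$, and $\chi\coloneqq1+1/\mu$.
\begin{enumerate}
\item[(i)] If $8\chi^2\varepsilon e^\tau\le1$, then any two solutions with $g\in\cG(\mu,\tau)$ on $[t_0,t_1]$ satisfy
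\[
|y(t_1)|+|z(t_1)|\le8\chi e^\tau e^{-b\varepsilon(t_1-t_0)}\big(|y(t_0)|+|z(t_0)|\big).
\]
\item[(ii)] If $\varepsilon$ is sufficiently small and $\varepsilon e^\tau\ge4$, then the neuron has an unstable $(\mu,\tau)$-regime.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.single}. For fixed $\mu$, the critical latency is thus $\log(1/\varepsilon)+O(1)$. In the range (i), spikes leave the rate $b\varepsilon$ intact.

For comparison, take passages of length $\tau$ separated by stays of length $\Delta$ in a contraction region of level $\bar\mu$. Over many spikes, Proposition~2 of \citet{bin} requires $\Delta>\tau/\min\{\bar\mu,b\varepsilon\}$. By \eqref{e.dwell}, Theorem~\ref{thm.single} applies for all small $\varepsilon$ as soon as $\Delta>\tau/\bar\mu$. The level $1$ is also the right one as $\varepsilon\to0$: by Liouville's formula, a periodic response is unstable if the mean of $v^2$ is below $1-b\varepsilon$.

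\section{Contraction of Asynchronously Spiking Networks}\label{sec.net}

The coupling is described by numbers $\nu_i>-1$ and $\kappa_i>0$ such that
\begin{equation}\label{e.coupling}
\diag(\nu)-\Ks\ \succeq\ \tfrac12\big(K-\diag(\nu)\big)^\top\diag(\kappa)^{-1}\big(K-\diag(\nu)\big).
\end{equation}
Such numbers exist for every $K$, since $\diag(\nu)-\Ks\succ0$ implies \eqref{e.coupling} for large $\kappa_i$. When $\nu_i=\nu$ and $\kappa_i=\kappa$ for all $i$, expanding the square shows that \eqref{e.coupling} is equivalent to
\begin{equation}\label{e.ball}
\|K-(\nu-\kappa)I\|\le\kappa.
\end{equation}
For scalars $-1<\nu\le\mu$ and $\kappa>0$, define the \emph{critical residence time}
\begin{equation}\label{d.T}
T(\mu,\nu,\kappa)\coloneqq\int_0^{\mu-\nu}\frac{\dd s}{(1+\nu+s)\sqrt{s(s+2\kappa)}}.
\end{equation}
This function is continuous. For $\nu<\mu$ it is positive and decreasing in $\kappa$.

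\begin{theorem}\label{thm.net}
Assume \eqref{e.coupling}, and let $\mu_i>\nu_i$ and $\tau_i\ge0$. Let $x,x'$ be solutions of \eqref{s.net} with the same inputs such that $g_i\in\cG(\mu_i,\tau_i)$ on $[t_0,t_1]$ for every $i$.
\begin{enumerate}
\item[(i)] \emph{(Arbitrary recovery rates.)} Let $\lambda>0$ satisfy, for every $i$, $\lambda<b_i\varepsilon_i$, $\lambda\le\mu_i-\nu_i$, and
\[
\tau_i\le T\Big(\mu_i,\ \nu_i+\lambda,\ \kappa_i+\frac1{2(b_i-\lambda/\varepsilon_i)}\Big).
\]
Then \eqref{e.estimate} holds with $M=\max_ie^{(1+\mu_i)\tau_i}$. Whatever the $\varepsilon_i$, such a $\lambda$ exists if $\tau_i<T(\mu_i,\nu_i,\kappa_i+\frac1{2b_i})$ for every $i$.
\item[(ii)] \emph{(Slow recovery.)} Suppose that
\[
\tau_i<T(\mu_i,\nu_i,\kappa_i)\qquad\text{for every }i,
\]
and let $\vartheta\in(0,1)$. There are $\bar\varepsilon>0$ and $M$ such that, if all $\varepsilon_i\le\bar\varepsilon$, then \eqref{e.estimate} holds with $\lambda=\vartheta\min_ib_i\varepsilon_i$. These constants depend only on $\vartheta$ and on the set of distinct tuples $(\mu_i,\nu_i,\kappa_i,\tau_i,b_i)$, and not otherwise on $n$, $K$, the $\varepsilon_i$, the inputs, or the solutions.
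\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app.i} and~\ref{app.ii}.

Theorem~2 of \citet{bin} follows from part (i). There, $\mu_i>0$, $b_i\varepsilon_i<1$, and the rate is
\[
\lambda_0=\min\big\{\lambda_{\min}(\diag(\mu)-\Ks),\,b_1\varepsilon_1,\dots,b_n\varepsilon_n\big\}>0.
\]
Given $0<\lambda<\lambda'<\lambda_0$, take $\nu_i=\mu_i-\lambda'$ and $\kappa_i$ large. With $\tau_i=0$ one gets \eqref{e.estimate} with $M=1$, and letting $\lambda\to\lambda_0$ gives their statement. The same choice makes the bounds on the $\tau_i$ positive. Hence every network covered by their theorem keeps any rate below $\lambda_0$ for small positive latencies.

The next result shows that the bound in part (ii) cannot be raised. This remains so for single-input networks of identical neurons, and even if each neuron leaves the upper contraction region very rarely.

\begin{theorem}\label{thm.converse}
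Let $-1<\nu<\mu$, $\kappa>0$, and $\tau>T(\mu,\nu,\kappa)$. Fix $|a|\le1$, $b\in(0,1)$, and $\Delta>0$. For every sufficiently small $\varepsilon$, there is a single-input network of neurons with parameters $(a,b,\varepsilon)$ that satisfies \eqref{e.ball} and has an unstable $(\mu,\tau)$-regime. Along this regime, each neuron satisfies $v_i>\sqrt{1+\mu}$ outside intervals of length at most $\tau$ lying at least $\Delta$ apart.
\end{theorem}

The proof is in Appendix~\ref{app.converse}. Since $\Delta$ is arbitrary, no condition on the fraction of time that each neuron spends in the contraction regions, short of all the time, can guarantee reliability uniformly in $n$ and $\varepsilon$. The length of the individual passages matters.

Two cases illustrate the threshold. The class $\|K\|\le\kappa$ corresponds to $\nu=\kappa$, and for $\kappa<\min\{1,\mu\}$ formula \eqref{e.Tforms} below gives
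\[
T(\mu,\kappa,\kappa)=\frac2{\sqrt{1-\kappa^2}}\artanh\sqrt{\frac{(1-\kappa)(\mu-\kappa)}{(1+\kappa)(\mu+\kappa)}}.
\]
This is $\log(2/(\chi\kappa))+o(1)$ as $\kappa\to0$, so weak coupling limits the latency in the same logarithmic way as $\varepsilon$ does in Theorem~\ref{thm.single}. Next, for diffusive coupling on a weight-balanced digraph with weighted degrees at most $\kappa$, the matrix $I+K/\kappa$ is doubly stochastic, and \eqref{e.ball} holds with $\nu=0$. With $\kappa=1/2$, $\mu=1$, and $b=0.8$, part (i) admits $\tau\le0.99$ for all recovery rates, and part (ii) admits every $\tau<\sqrt2$ for slow recovery.

\section{Implications for Entrainment}\label{sec.entrain}

The hypothesis of Theorem~\ref{thm.net} involves two solutions. However, $g_i=\frac14v_i^2+\frac13(v_i'+\frac12v_i)^2\ge\frac14v_i^2$, so a single trial can certify all the others.

\begin{corollary}\label{cor.one}
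Let the parameters be as in either part of Theorem~\ref{thm.net}. If one solution $x$ satisfies $v_i^2/4\in\cG(\mu_i,\tau_i)$ on $[t_0,\infty)$ for every $i$, then \eqref{e.estimate} holds for every solution $x'$ with the same inputs and every $t_1\ge t_0$.
\end{corollary}

This leads to conditions on the inputs alone.

\begin{proposition}\label{prop.input}
For all $k,\omega>0$ and $\underline b\in(0,1)$ there is $A_0$ with the following property. Consider \eqref{s.net} with any $n$ and any $\varepsilon_i>0$, with $b_i\ge\underline b$, and with all absolute row and column sums of $K$ at most $k$. Let
\[
u_i(t)=A\sin(\omega t+\varphi_i)+\bar u_i,\qquad A\ge A_0,\quad|\bar u_i|\le k,
\]
with arbitrary phases $\varphi_i$. Then any two solutions converge to each other exponentially, while every neuron keeps alternating between $\{v_i<-1\}$ and $\{v_i>1\}$.
\end{proposition}

The proof is in Appendix~\ref{app.input}. The point is that $A_0$ depends neither on $n$ nor on the $\varepsilon_i$. At a fixed amplitude, the crossings occupy a fraction of the time that does not vanish with $\varepsilon$, so the dwell-time condition of \citet{bin} fails for small $\varepsilon$ already when $n=1$.

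\section{Discussion}\label{sec.discussion}

A network can be reliable without its state ever lying in one of the $2^n$ contraction regions. It suffices that each neuron compensates its own passages through the expansion region and that these passages are short enough. The compensation takes place on the fast time scale, so the admissible firing rate need not vanish with $\varepsilon$. When the passages are longer than $T$, a suitable network can hand a perturbation from one neuron to the next before it decays.

The optimality statement has a precise scope. It concerns the whole class \eqref{e.ball} and slow recovery, and it leaves the case $\tau=T$ undecided. For a given matrix $K$, Theorem~\ref{thm.net} is only a sufficient condition. The constant $\bar\varepsilon$ is not evaluated, so part (i) is the one to use for a prescribed $\varepsilon$. No claim is made about the excitatory-inhibitory example of \citet{bin} at its simulated parameters. The exact threshold at fixed $\varepsilon$ and the extension to conductance-based models are not settled here.

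\appendix

\section{Proof of Theorem~\ref{thm.single}}\label{app.single}

\emph{Part (i).} We use a Riccati transformation, as is customary for two-time-scale linear systems \citep{kokotovic}. Let
\[
\dot h=1+(1+b\varepsilon-g)h+\varepsilon h^2,\qquad h(t_0)=1.
\]
Then $h>0$ as long as it exists. We claim that $H\coloneqq1+h\le4\chi e^\tau$, which also gives existence on $[t_0,t_1]$.

Since $H(t_0)<2\chi$, it suffices to consider an interval $[s,t]$ on which $H\ge2\chi$ and $H(s)=2\chi$. Put $\theta=1-1/(2\chi)$, so that $\theta(1+\mu)=1+\mu/2$. On $[s,t]$ we have $h\ge\theta H$, and hence $\dot H\le(1-\theta g)H+\varepsilon H^2$. By $g\ge0$ and \eqref{d.G},
\[
D(t)\coloneqq\exp\int_s^t(1-\theta g)\le\min\big\{e^{t-s},\,e^{\tau-\mu(t-s-\tau)/2}\big\}.
\]
Thus $D\le e^\tau$ and $\int_s^tD\le(1+2/\mu)e^\tau\le2\chi e^\tau$. The derivative of $D/H$ is at least $-\varepsilon D$, so
\[
\frac{D(t)}{H(t)}\ge\frac1{2\chi}-2\chi\varepsilon e^\tau\ge\frac1{4\chi}.
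\]
This proves the claim.

Now let $(Y,Z)=e^{b\varepsilon(t-t_0)}(y,z)$ and $\xi=Z+Y/h$. Differentiation gives $\dot\xi=-\xi/h$ and $\dot Z=\varepsilon h(\xi-Z)$. Hence $\max\{|\xi|,|Z|\}$ is nonincreasing, and so it is at most $|y(t_0)|+|z(t_0)|$. Since $Y=h(\xi-Z)$ and $2h+1\le8\chi e^\tau$, the estimate follows.

\emph{Part (ii).} For $g=0$, the $(2,2)$ entry of the transition matrix of \eqref{s.diff} over a time $t$ is
\[
e^{-b\varepsilon t}\,\frac{s_+e^{s_-t}-s_-e^{s_+t}}{s_+-s_-},
\]
where $s_+=1+O(\varepsilon)$ and $s_-=\varepsilon+O(\varepsilon^2)$ are the roots of $s^2-(1+b\varepsilon)s+\varepsilon$. At $t=\tau_0\coloneqq\log(3/\varepsilon)<\tau$, this entry tends to $-2$ as $\varepsilon\to0$. For $g=V^2$, the transition matrix over a unit time tends to $\diag(0,e^{-b\varepsilon})$ as $V\to\infty$. So, for small $\varepsilon$ and large $V$, the product of the two matrices has an eigenvalue below $-1$.

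Let $v$ be periodic, equal to $0$ for a time $\tau_0$ and to $V$ for a unit time, with linear ramps in between. Take the ramps so short that the eigenvalue stays below $-1$ and their total length is less than $\tau-\tau_0$. Let $w$ be the periodic solution of the recovery equation, and define $u$ by the voltage equation. Nearby pairs of solutions have $g\ge V^2/4$ during the unit intervals. By \eqref{e.dwell}, they have $g\in\cG(\mu,\tau)$ once $V^2\ge4(1+\mu)(1+\tau)$. \qed

\section{Proof of Theorem~\ref{thm.net}(i)}\label{app.i}

Put $F(\ell)\coloneqq1+\nu+\kappa(\cosh\ell-1)$, and let $\ell_*\ge0$ solve $F(\ell_*)=1+\mu$. The substitutions $s=\kappa(\cosh\ell-1)$ and $\rho=\tanh(\ell/2)$ in \eqref{d.T} give
\begin{equation}\label{e.Tforms}
T(\mu,\nu,\kappa)=\int_0^{\ell_*}\frac{\dd\ell}{F(\ell)}
=\int_0^{\rho_*}\frac{2\dd\rho}{1+\nu+(2\kappa-1-\nu)\rho^2},\qquad
\rho_*\coloneqq\sqrt{\frac{\mu-\nu}{\mu-\nu+2\kappa}}.
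\end{equation}

\begin{lemma}\label{lem.weight}
Let $g\in\cG(\mu,\tau)$ on $[t_0,t_1]$, with $\tau\le T(\mu,\nu,\kappa)$. Then there is a Lipschitz function $q>0$ such that $|\log q|\le(1+\mu)\tau$ and
\[
\tfrac12\dot q+(1+\nu-g)q+\tfrac\kappa2(q-1)^2\le0.
\]
\end{lemma}

\begin{proof}
The timer
\[
\phi(t)\coloneqq\max_{t_0\le s\le t}\int_s^t\Big(1-\frac g{1+\mu}\Big)
\]
is Lipschitz, takes values in $[0,\tau]$, and satisfies $1-g/(1+\mu)\le\dot\phi\le1$. Let $\ell$ solve $\ell'=2F(\ell)$ with $\ell(0)=0$. It is odd and, by \eqref{e.Tforms}, it reaches $\ell_*$ at $T/2$. On $[-\tau/2,\tau/2]$ we therefore have $0<F(\ell)\le1+\mu$ and $|\ell|\le(1+\mu)\tau$. Set $q=\exp(-\ell(\phi-\tau/2))$. Since $(q-1)^2/(2q)=\cosh\ell-1$, the expression to be bounded equals
\[
q\big(F(\ell)(1-\dot\phi)-g\big)\le q\big((1+\mu)(1-\dot\phi)-g\big)\le0.\qedhere
\]
\end{proof}

Let $p\coloneqq(K-\diag(\nu))y$ and, for scalars, $W_\kappa(y,p)\coloneqq yp+p^2/(2\kappa)$. Condition \eqref{e.coupling} says that
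\begin{equation}\label{e.sum}
\sum_{i=1}^nW_{\kappa_i}(y_i,p_i)\le0.
\end{equation}
With the index omitted, each neuron satisfies
\begin{equation}\label{s.one}
\dot y=(1+\nu-g)y-z+p,\qquad\dot z=\varepsilon(y-bz).
\end{equation}
Also, by Young's inequality,
\begin{equation}\label{e.young}
qyp\le W_\kappa(y,p)+\tfrac\kappa2(q-1)^2y^2.
\end{equation}
Put $b'=b-\lambda/\varepsilon>0$, and take $q$ from Lemma~\ref{lem.weight} with the parameters $(\mu,\nu+\lambda,\kappa+\frac1{2b'})$. Then $V=\frac12qy^2+\frac1{2\varepsilon}z^2$ satisfies
\[
\dot V+2\lambda V=\big(\tfrac12\dot q+(1+\nu+\lambda-g)q\big)y^2+(1-q)yz-b'z^2+qyp\le W_\kappa(y,p),
\]
where we used \eqref{e.young} and $(1-q)yz-b'z^2\le(q-1)^2y^2/(4b')$. By \eqref{e.sum}, $e^{2\lambda t}\sum_iV_i$ is nonincreasing. Since $M^{-1}d^2\le\sum_iV_i\le Md^2$, we obtain \eqref{e.estimate}. The last assertion of part (i) follows from the continuity of $T$. \qed

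\section{Proof of Theorem~\ref{thm.net}(ii)}\label{app.ii}

The main step treats the recovery variable as a constant.

\begin{lemma}\label{lem.frozen}
Let $\tau<T(\mu,\nu,\kappa)$, $g\in\cG(\mu,\tau)$ on $[0,L]$, $y\in H_0^1(0,L)$, and $z\in\R$. With $p\coloneqq\dot y-(1+\nu-g)y+z$,
\[
J\coloneqq\int_0^L\big(W_\kappa(y,p)-zy\big)\dd t\ \ge\ 0.
\]
\end{lemma}

\begin{proof}
Suppose that $J<0$ for some data. Fix their $z$, their length $L_0$, and a bound $R>0$ for their $g$. Call $(L,y,g)$ \emph{admissible} if $0<L\le L_0$, $y\in H_0^1(0,L)$, $g\in\cG(\mu,\tau)$, and $g\le R$. We show that $J/L$ has a minimizer, and that its $g$ vanishes on an interval of length at least $T$, which contradicts \eqref{d.G}.

\emph{Step 1: a minimizer exists.} With $p_0=p-z$,
\[
J=\int W_\kappa(y,p_0)+\frac z\kappa\int(g-1-\nu)y+\frac{z^2L}{2\kappa}.
\]
Choose $\delta>0$ with $\tau\le T(\mu,\nu+\delta,\kappa)$, and take the corresponding $q$ from Lemma~\ref{lem.weight}. By \eqref{e.young}, $\frac{\mathrm d}{\mathrm dt}(\frac12qy^2)+\delta qy^2\le W_\kappa(y,p_0)$. Hence $\int W_\kappa(y,p_0)\ge\delta e^{-(1+\mu)\tau}\|y\|^2$. Combining this with $W_\kappa(y,p_0)\ge p_0^2/(4\kappa)-\kappa y^2$ and $0\le g\le R$, we find $c,C>0$ such that all admissible triples satisfy
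\[
J\ge c\|y\|_{H^1}^2-C|z|\sqrt L\,\|y\|+\frac{z^2L}{2\kappa}.
\]
Thus $z\ne0$, and $J/L$ is bounded below. If $J<0$, then $\|y\|_{H^1}\le C|z|\sqrt L/c$. Together with $\|y\|\le L\|\dot y\|$, this gives $1/(2\kappa)\le C^2L/c$, so $L$ is bounded away from zero.

Rescale a minimizing sequence for $J/L$ to $[0,1]$. Along a subsequence, the lengths converge to a positive limit, the functions $y$ converge weakly in $H^1$ and uniformly, and the functions $g$ converge weakly-$*$. The limit is admissible. The functions $p$ converge weakly in $L^2$, so lower semicontinuity shows that the limit attains the minimum, which we denote by $-E<0$.

Every admissible triple satisfies $J+EL\ge0$. For the minimizer, split $J+EL=0$ into the contributions of the components of $\{y\ne0\}$ and of the set $\{y=0\}$. Each component is an admissible triple after translation, and the integrand on $\{y=0\}$ is $z^2/(2\kappa)+E$ almost everywhere. All contributions are nonnegative, so all vanish. We restrict to one component and, if necessary, change the signs of $y$ and $z$. We then have a minimizer with $y>0$ on $(0,L)$.

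\emph{Step 2: variation of $y$.} Put $r=g-1-\nu+\kappa$ and $\psi=y+p/\kappa$, so that $W_\kappa(y,p)=\frac\kappa2(\psi^2-y^2)$. The definition of $\psi$ and the Euler-Lagrange equation read
\[
\dot y=-ry-z+\kappa\psi,\qquad\dot\psi=r\psi-z-\kappa y.
\]
In particular $y$ and $\psi$ are Lipschitz. Set
\[
\zeta=z/\kappa,\quad m=y\psi,\quad S=y+\psi,\quad\xi=y-\psi+\zeta,\quad
H=\tfrac\kappa2(\xi^2-\zeta^2)-(\mu-\nu)m.
\]
Then $m(0)=m(L)=0$ and
\begin{equation}\label{e.mxS}
\dot m=-\kappa S\xi,\qquad\dot\xi=(1+\nu-g)S,\qquad\dot S=-(r+\kappa)(\xi-\zeta)-2z.
\end{equation}
Integrating $\dot m=\kappa(\psi^2-y^2)-zS$ gives $J=\frac z2\int(\psi-y)$. If $\psi\le0$ everywhere, then $J<0$ forces $z>0$. But then $\dot y+ry<0$, which is incompatible with $y(0)=0$ and $y>0$. Hence $\max m>0$.

\emph{Step 3: variation of $g$ and of time.} Let $\Phi(t)=\int_0^t(1+\mu-g)$. Condition \eqref{d.G} means that
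\begin{equation}\label{e.Phi}
\Phi(t)-\Phi(s)\le(1+\mu)\tau\qquad\text{for all }s\le t.
\end{equation}
Take a measurable set $\Omega\subset[0,L]$, a bounded measurable function $\theta$, and a small $\delta>0$. Change time by $\mathrm d\tilde t=\sigma\dd t$, where $\sigma=1-\delta\mathbf1_\Omega$. Define $\tilde y(\tilde t)=y(t)$, and define $\tilde g$ by $(1+\mu-\tilde g(\tilde t))\sigma=\dot\Phi-\delta\theta$. The new value of $J+EL$ is
\[
\int_0^L\bigg[\frac1{2\kappa}\Big(\frac{\dot y-(\dot\Phi-\delta\theta)y}\sigma+(\mu-\nu+\kappa)y+z\Big)^2-\frac\kappa2y^2-zy+E\bigg]\sigma\dd t.
\]
If the new triple is admissible for all small $\delta$, the derivative at $\delta=0$ is nonnegative. Since $\dot y-\dot\Phi y=\kappa\psi-(\mu-\nu+\kappa)y-z$, this says that
\begin{equation}\label{e.var}
\int_0^L\theta m+\int_\Omega(H-E)\ge0.
\end{equation}
We make three choices.

(a) Take $\Omega=\emptyset$ and $\theta=(R-g)\mathbf1_{\{m<0\}}$. This only increases $g$, within $[0,R]$. Hence $g=R$ almost everywhere on $\{m<0\}$.

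(b) Take $\theta=0$ and $\Omega\subset\{1/k\le g\le1+\mu\}$ for an integer $k\ge1$. Then $\Phi$ is only reparametrized, and $0\le\tilde g\le g$ for small $\delta$. Hence $H\ge E$ almost everywhere on $\{0<g\le1+\mu\}$.

(c) Take $\Omega=[s,t]$ and $\theta=\dot\Phi\mathbf1_\Omega$, where $\Phi(s)=\Phi(t)$, or $s=0$, or $t=L$. Then $\tilde g(\tilde t)=g(t)$. In the old time and up to a constant, the new $\Phi$ is $(1-\delta)\Phi+\delta\,\Phi\circ\pi$. Here $\pi$ is the identity outside $\Omega$ and sends $\Omega$ to $s$ (to $t$ if $s=0$). Since $\pi$ is nondecreasing, \eqref{e.Phi} is preserved. Moreover, $\int\theta m=O((t-s)^2)$, because $m$ is Lipschitz and either $\int\theta=0$ or $m$ vanishes at an end of $\Omega$. Divide \eqref{e.var} by $t-s$ and let $\Omega$ shrink to a point. It follows that $H(0)\ge E$, that $H(L)\ge E$, and that $\Phi$ is injective near every point where $H<E$.

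\emph{Step 4: an interval on which $g=0$.} Let $t_*\in(0,L)$ maximize $m$. There $S>0$, so $\xi(t_*)=0$ by \eqref{e.mxS}, and $H(t_*)<0$. Let $(t_-,t_+)$ be the component of $\{H<0\}$ containing $t_*$. By (c), $0<t_-<t_+<L$, $H(t_\pm)=0$, and $\Phi$ is strictly monotone on $(t_-,t_+)$.

If $\Phi$ were decreasing, then $g\ge1+\mu>1+\nu$ there. By \eqref{e.mxS}, $\xi$ would decrease strictly through zero at $t_*$, and $m$ would have a strict local minimum at $t_*$. So $\Phi$ is increasing and $g\le1+\mu$. By (b), $g=0$ almost everywhere on $(t_-,t_+)$, and \eqref{d.G} gives
\begin{equation}\label{e.short}
t_+-t_-\le\tau.
\end{equation}
By (a), $m\ge0$ on $[t_-,t_+]$, and hence $S\ge y>0$ there.

\emph{Step 5: the length of this interval.} On $[t_-,t_+]$, \eqref{e.mxS} shows that $\xi$ increases strictly and that $m+\kappa\xi^2/(2(1+\nu))$ is constant. So $H$ is a strictly increasing function of $\xi^2$, and $\xi(t_\pm)=\pm\xi_0$ for some $\xi_0>0$. With $B=2\kappa/(\mu-\nu)$, the equations $H(t_\pm)=0$ give $4m(t_\pm)=B(\xi_0^2-\zeta^2)$. In particular $|\zeta|\le\xi_0$. Since $S^2=(\xi-\zeta)^2+4m$,
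\[
S(t_\pm)=\sqrt{\xi_0\mp\zeta}\ \sqrt{\xi_0\mp\zeta+B(\xi_0\pm\zeta)}.
\]
The Cauchy-Schwarz inequality now removes $\zeta$:
\begin{equation}\label{e.CS}
S(t_+)+S(t_-)\le2\xi_0\sqrt{1+B}=2\xi_0/\rho_*.
\end{equation}
Let $t_c$ be the midpoint of $[t_-,t_+]$, and put
\[
\rho(s)=\frac{\xi(t_c+s)-\xi(t_c-s)}{S(t_c+s)+S(t_c-s)}.
\]
By \eqref{e.mxS} with $g=0$, we have $\rho'=1+\nu+(2\kappa-1-\nu)\rho^2$ and $\rho(0)=0$. By \eqref{e.CS}, $\rho\ge\rho_*$ at $s=(t_+-t_-)/2$. Hence $t_+-t_-\ge T(\mu,\nu,\kappa)$ by \eqref{e.Tforms}, contradicting \eqref{e.short}.
\end{proof}

We now let $z$ vary slowly. Fix one neuron. Below, $c$ and $C$ denote positive constants that depend only on $(\mu,\nu,\kappa,\tau,b,\vartheta)$.

First, let $g\in\cG(\mu,\tau)$ on $[s,t]$, $y\in H^1(s,t)$, $\bar z\in\R$, and $\bar p=\dot y-(1+\nu-g)y+\bar z$. We claim that
\begin{equation}\label{e.block}
\int_s^t\big(W_\kappa(y,\bar p)-\bar zy\big)\ge c\int_s^t(y^2+\bar p^2)-C\big(y(s)^2+\bar z^2\big).
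\end{equation}
Choose $\delta>0$ with $\tau<T(\mu,\nu+\delta,\kappa+\delta)$. We apply Lemma~\ref{lem.frozen} with these parameters on $[s-1,t+2]$, after the following extension. On $[t,t+1]$, let $g$ be a constant $G\ge1+\mu$ and let $\dot y=(1+\nu+\delta-G)y$; the integrand there is $\bar z^2/(2(\kappa+\delta))$. On $[s-1,s]$ and $[t+1,t+2]$, let $g=1+\mu$ and join $y$ linearly to zero. The extended $g$ is in $\cG(\mu,\tau)$. The added intervals contribute at most $C(y(s)^2+y(t+1)^2+\bar z^2)$, and $y(t+1)\to0$ as $G\to\infty$. On $[s,t]$ the integrand is $W_{\kappa+\delta}(y,\bar p-\delta y)-\bar zy$. Finally, the quadratic form
\[
W_\kappa(y,\bar p)-W_{\kappa+\delta}(y,\bar p-\delta y)=\frac\delta2y^2+\frac{\delta\,(\bar p+\kappa y)^2}{2\kappa(\kappa+\delta)}
\]
is positive definite. This proves \eqref{e.block}.

Let $\varepsilon\le1$ and $0\le\lambda\le\vartheta b\varepsilon$. Multiply $y,z,p$ in \eqref{s.one} by $e^{\lambda(t-t_0)}$ and keep the same names. Then
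\begin{equation}\label{s.weighted}
\dot y=(1+\nu+\lambda-g)y-z+p,\qquad\dot z=\varepsilon(y-b'z),\qquad(1-\vartheta)b\le b'\le1.
\end{equation}
Put $\Sigma=\|y\|^2+\|z\|^2+\|p\|^2$, with norms on $[t_0,t_1]$, and $N=\varepsilon^{-1/2}$. Let $s_0=t_0$. For each integer $1\le k\le(t_1-t_0)/N$, let $s_k$ minimize $y^2+z^2$ on $[t_0+(k-1)N,t_0+kN]$. These points cut $[t_0,t_1]$ into blocks of length at most $2N$, and
\[
\sum_{k\ge1}\big(y(s_k)^2+z(s_k)^2\big)\le\Sigma/N.
\]
Let $\bar z$ equal $z(s_k)$ on the block starting at $s_k$. Then $\|z-\bar z\|\le2N\|\dot z\|\le4\sqrt{\varepsilon\Sigma}$. Also $\bar p=p+\lambda y+\bar z-z$, so $\|\bar p-p\|\le5\sqrt{\varepsilon\Sigma}$. Summing \eqref{e.block} over the blocks yields
\[
\int_{t_0}^{t_1}\big(W_\kappa(y,p)-zy\big)\ge c\big(\|y\|^2+\|p\|^2\big)-C\sqrt\varepsilon\,\Sigma-C\big(y(t_0)^2+z(t_0)^2\big).
\]
By \eqref{s.weighted}, $\int zy=(z(t_1)^2-z(t_0)^2)/(2\varepsilon)+b'\|z\|^2$. Write $V=\frac12y^2+\frac1{2\varepsilon}z^2$. For $\varepsilon$ below a threshold with the same dependence as $c$ and $C$, we obtain
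\[
\int_{t_0}^{t_1}W_\kappa(y,p)\ge c\Sigma+\frac{z(t_1)^2}{2\varepsilon}-CV(t_0).
\]
Since $g\ge0$, \eqref{s.weighted} also gives $y(t_1)^2\le y(t_0)^2+C\Sigma$. Therefore
\[
\int_{t_0}^{t_1}W_\kappa(y,p)\ge cV(t_1)-CV(t_0).
\]
Apply this to every neuron with $\lambda=\vartheta\min_ib_i\varepsilon_i$, taking the worst constants among the distinct parameter tuples. Inequality \eqref{e.sum} is unaffected by the common weight. Summation gives $c\,e^{2\lambda(t_1-t_0)}d(x(t_1),x'(t_1))^2\le C\,d(x(t_0),x'(t_0))^2$. \qed

\section{Proof of Theorem~\ref{thm.converse}}\label{app.converse}

Put $k_0=\nu-\kappa$. By continuity, choose $\kappa'\in(0,\kappa)$ with $\kappa'\ne|k_0|$ such that $\nu'\coloneqq k_0+\kappa'>-1$ and $\tau>T(\mu,\nu',\kappa')$. In this appendix, $F(\ell)=1+k_0+\kappa'\cosh\ell$.

\emph{Step 1: a neuron fed by its own time reversal.} For small $\eta>0$, define $\ell_1>0$ by $F(\ell_1)=1+\mu+4\eta$. By \eqref{e.Tforms}, we can fix $\eta$ so that $2\eta<1+\nu'$ and
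\[
\tau_1\coloneqq\int_0^{\ell_1}\frac{\dd\ell}{F(\ell)-2\eta}<\tau.
\]
Choose $P\ge\tau+\Delta$ with $(1+\mu+\eta)(P-\tau)\ge(1+\mu)P$. Define an odd, $P$-periodic, Lipschitz function $\ell$ as follows. On $[0,\tau_1/2]$ it rises from $0$ to $\ell_1$ according to $\dot\ell=2(F(\ell)-2\eta)$. It then stays at $\ell_1$. Just before $P/2$, it falls linearly to $0$ with slope at most $-2(1+\mu+4\eta)$. The even function $g\coloneqq F(\ell)-\dot\ell/2$ equals $2\eta$ for $|t|<\tau_1/2$, and is at least $1+\mu+4\eta$ on the rest of the period.

The function
\[
Y(t)\coloneqq\exp\Big(\frac{\ell(t)}2-\kappa'\int_0^t\sinh\ell\Big)
\]
is positive and $P$-periodic, and $Y(-t)=e^{-\ell(t)}Y(t)$. Since $\dot Y/Y=F(\ell)-g-\kappa'\sinh\ell=1+k_0-g+\kappa'e^{-\ell}$, we have
\[
\dot Y(t)=(1+k_0-g(t))Y(t)+\kappa'Y(-t).
\]

\emph{Step 2: time reversal by a constant matrix.} Let $\mathcal F_N$ be the $P$-periodic Fej\'er kernel of degree $N$, which is even and nonnegative. Put
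\[
Y_N=\mathcal F_N*Y>0,\qquad G=\frac{\mathcal F_N*(gY)}{Y_N}-\eta.
\]
Then $G$ is smooth and $\dot Y_N(t)=(1+k_0-G(t)-\eta)Y_N(t)+\kappa'Y_N(-t)$. The value $G(t)+\eta$ is a weighted average of $g$, so $G\ge\eta$. As $N\to\infty$, the weight of $[-\tau_1/2,\tau_1/2]$ tends to zero uniformly for $\tau/2\le|t|\le P/2$. Fix $N$ so that $G\ge1+\mu+2\eta$ on that set.

Let $n_0=2N+1$. For $j=1,\dots,n_0$, define
\[
G_j(t)=G(t+jP/n_0),\qquad y_j(t)=Y_N(t+jP/n_0),\qquad\hat y_j(t)=Y_N(-t-jP/n_0).
\]
The Fourier coefficients $\beta_k$ of $Y_N$ vanish for $|k|>N$ and satisfy $|\beta_{-k}|=|\beta_k|$. Discrete orthogonality gives, for all $s$ and $t$,
\[
y(t)^\top y(s)=n_0\sum_{|k|\le N}|\beta_k|^2e^{2\pi\mathrm ik(t-s)/P}=\hat y(t)^\top\hat y(s).
\]
Two families of vectors with the same inner products differ by an isometry. So there is a constant orthogonal matrix $O$ with $Oy(t)=\hat y(t)$ for all $t$. Let $K_0=k_0I+\kappa'O$. It is invertible because $\kappa'\ne|k_0|$.

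The pair $(e^{\eta t}y(t),0)$ solves \eqref{s.diff} with $K=K_0$, $g_j=G_j$, and $\varepsilon=0$. By continuity of the monodromy matrix, this linear system has a multiplier of modulus larger than one for all small $\varepsilon>0$. Fix such an $\varepsilon$.

Now replace $G_j$ by $G_j+s$, with $s$ constant. The monodromy matrix is analytic in $s$. For $s>1+\nu$ it does not have the eigenvalue $1$, because $d$ decreases strictly. So we can fix a small $s>0$ for which $1$ is not a multiplier and the instability persists. Let $v_j^\star=\sqrt{G_j+s}$, let $w_j^\star$ be the periodic solution of the recovery equation, and define $u_j^\star$ by the voltage equation. This is an unstable periodic solution of \eqref{s.net}, so far with one input per neuron.

The period map and its derivative depend continuously on the inputs in $L^1(0,P)$. By the implicit function theorem, all $P$-periodic inputs close enough to $u^\star$ in $L^1$ produce an unstable periodic solution uniformly close to $(v^\star,w^\star)$. Along it, and along all solutions that stay near it, $v_j\ge\sqrt{1+\mu+\eta}$ outside one interval of length $\tau$ per period. By \eqref{e.dwell} and the choice of $P$, it is an unstable $(\mu,\tau)$-regime.

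\emph{Step 3: a single input.} Let $u$ be $P$-periodic with $u(t)=t$ on $[0,P)$. The functions $f_\alpha=(u+\alpha)^{1/3}$, $\alpha\in[1,2]$, span a dense subspace of $L^2(0,P)$. Indeed, a function orthogonal to them is orthogonal to $f_\alpha$ for all $\alpha>0$, by analyticity, and the binomial series for $\alpha>P$ then shows that all its moments vanish. So there are finitely many $\alpha_l$ and a matrix $Q$ such that the inputs $\sum_lQ_{jl}f_{\alpha_l}$ lie in the interior of the neighborhood of $u^\star$ found in Step~2.

For each $l$, add a neuron with self-coupling $\nu'$ and input $A^3(u+\alpha_l)/3$, where $A$ is large. Writing its state as $A(\xi_l,\omega_l)$, we have
\[
\dot\xi_l=\tfrac13A^2\big(f_{\alpha_l}^3-\xi_l^3\big)+(1+\nu')\xi_l-\omega_l,\qquad
\dot\omega_l=\varepsilon(\xi_l-b\omega_l+a/A).
\]
For large $A$, the rectangle $\frac12\le\xi_l\le P+3$, $|\omega_l|\le(P+4)/b$ is forward invariant. By Brouwer's theorem it contains a $P$-periodic solution. On $(0,P)$, the derivative of $|\xi_l-f_{\alpha_l}|$ is at most $-\frac13A^2|\xi_l-f_{\alpha_l}|+O(1)$. Hence $\xi_l\to f_{\alpha_l}$ in $L^1(0,P)$ as $A\to\infty$.

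Give the first $n_0$ neurons no external input, and connect the whole network by
\[
K=\begin{bmatrix}K_0&Q/A\\0&\nu'I\end{bmatrix}.
\]
For large $A$, $\|K-k_0I\|\le\kappa'+\|Q\|/A\le\kappa$. Since $\nu'\ne0$, the matrix $K$ is invertible. So the constant parts of the inputs can be written as $\sum_jk_{ij}c_j$, and the network is single-input. Neuron $j\le n_0$ receives from the added neurons the current $\sum_lQ_{jl}\xi_l$, so Step~2 applies for large $A$. The monodromy matrix of the whole network is block triangular and keeps the unstable multiplier. The added neurons have $v\ge A/2$ at all times, so they meet the remaining requirements for large $A$. \qed

\section{Proof of Proposition~\ref{prop.input}}\label{app.input}

The bounds on the row and column sums give $\|K\|\le k$, so \eqref{e.coupling} holds with $\nu_i=\kappa_i=k$. Fix $\mu=k+1$ and $\tau\in(0,\pi/\omega]$ with $\tau<T(\mu,k,k+1/(2\underline b))$. Since $T$ decreases in its last argument, these parameters satisfy Theorem~\ref{thm.net}(i) for some $\lambda>0$. All constants and thresholds on $A$ below depend only on $k,\omega,\underline b$.

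Along a solution, let $N=\max_i\max\{|v_i|,\underline b|w_i|/2\}$, and suppose that $N\ge2A^{1/3}$ with $A$ large. If $|v_i|=N$, then
\[
\tfrac{\mathrm d}{\mathrm dt}|v_i|\le(1+k+2/\underline b)N-\tfrac13N^3+A+k\le-1.
\]
If $\underline b|w_i|/2=N$, then $\frac{\mathrm d}{\mathrm dt}|w_i|\le\varepsilon_i(1-N)\le-\varepsilon_i$. Hence $N\le2A^{1/3}$ from some time $t_0$ on.

Integrating the voltage equation over an interval $[s,t]\subset[t_0,\infty)$ of length at most $\pi/\omega$ now gives
\[
\frac13\int_s^tv_i^3=A\int_s^t\sin(\omega\sigma+\varphi_i)\dd\sigma+O(A^{1/3}).
\]
Applied between consecutive zeros of the sine, this shows for large $A$ that $v_i$ alternately exceeds $1$ and falls below $-1$. Furthermore, every interval of length $\tau$ contains one of length $\tau/2$ on which the sine keeps its sign. There $|\int v_i^3|\ge cA$ for some $c>0$, and therefore $\int v_i^2\ge cA^{2/3}/2$. For large $A$, the integral of $v_i^2/4$ over every interval of length $\tau$ in $[t_0,\infty)$ is thus at least $(1+\mu)\tau$. It follows that
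\[
\int_s^t\frac{v_i^2}4\ge\Big\lfloor\frac{t-s}\tau\Big\rfloor(1+\mu)\tau\ge(1+\mu)(t-s-\tau)\qquad\text{for all }t\ge s\ge t_0,
\]
and Corollary~\ref{cor.one} applies. \qed

\begin{thebibliography}{99}

\bibitem[Bin et~al.(2025)]{bin}
M.~Bin, A.~Cecconi, L.~Marconi. A state-space characterization of reliability in FitzHugh-Nagumo neurons and networks via contraction analysis. arXiv:2511.02554, 2025.

\bibitem[Carnevale et~al.(2007)]{carnevale}
D.~Carnevale, A.~R. Teel, D.~Ne\v si\'c. A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems. \emph{IEEE Trans. Automat. Control} 52:892--897, 2007.

\bibitem[Cecconi et~al.(2025)]{cecconi}
A.~Cecconi, M.~Bin, L.~Marconi, R.~Sepulchre. On the contraction of excitable systems. arXiv:2511.15477, 2025.

\bibitem[FitzHugh(1961)]{fitzhugh}
R.~FitzHugh. Impulses and physiological states in theoretical models of nerve membrane. \emph{Biophys. J.} 1:445--466, 1961.

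\bibitem[Fu and Pillai(2026)]{fu}
Z.~Fu, U.~Pillai. Suppressing chaos without silencing excitable oscillators. arXiv:2611.29022, 2026.

\bibitem[Goldobin and Pikovsky(2006)]{goldobin}
D.~S. Goldobin, A.~Pikovsky. Antireliability of noise-driven neurons. \emph{Phys. Rev. E} 73:061906, 2006.

\bibitem[Kokotovi\'c et~al.(1986)]{kokotovic}
P.~Kokotovi\'c, H.~K. Khalil, J.~O'Reilly. \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem[Le~Boudec and Thiran(2001)]{leboudec}
J.-Y. Le~Boudec, P.~Thiran. \emph{Network Calculus}. Springer, 2001.

\bibitem[Lee et~al.(2022)]{lee}
J.~G. Lee, T.~B. Burghi, R.~Sepulchre. Open-loop contraction design. In \emph{Proc. 61st IEEE Conf. on Decision and Control}, 7339--7345, 2022.

\bibitem[Lohmiller and Slotine(1998)]{lohmiller}
W.~Lohmiller, J.-J.~E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica} 34:683--696, 1998.

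\bibitem[Mainen and Sejnowski(1995)]{mainen}
Z.~F. Mainen, T.~J. Sejnowski. Reliability of spike timing in neocortical neurons. \emph{Science} 268:1503--1506, 1995.

\bibitem[Megretski and Treil(1993)]{megretski}
A.~Megretski, S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control} 3:301--319, 1993.

\bibitem[Mironchenko et~al.(2018)]{mironchenko}
A.~Mironchenko, G.~Yang, D.~Liberzon. Lyapunov small-gain theorems for networks of not necessarily ISS hybrid systems. \emph{Automatica} 88:10--20, 2018.

\bibitem[Shamma(1994)]{shamma}
J.~S. Shamma. Robust stability with time-varying structured uncertainty. \emph{IEEE Trans. Automat. Control} 39:714--724, 1994.

\bibitem[Yang and Liberzon(2015)]{yang}
G.~Yang, D.~Liberzon. A Lyapunov-based small-gain theorem for interconnected switched systems. \emph{Systems Control Lett.} 78:47--54, 2015.

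\end{thebibliography}

\end{document}
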